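\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbn}{\mathbb{N}}
\newcommand{\bbb}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\co}{conv}
\newcommand{\halmos}{\hfill\mbox{$\Box$}\par\medskip}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}

\begin{document}

\noindent
{\Large \bf Corners in the limit shapes of Gaussian convex hulls}
\vspace{15pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Let $\{X_n\}$ be a centered, jointly Gaussian sequence in a separable Banach space $\bbb$ of dimension at least $2$. Put $W_n=\co\{X_1,\ldots,X_n\}$ and $b(n)=\sqrt{2\ln n}$. We are interested in the non-random convex compact sets $V$ for which, in the Hausdorff metric,
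\begin{equation}\label{conv}
\frac{1}{b(n)}W_n\rightarrow V,\qquad n\to\infty .
\end{equation}

For independent, identically distributed $X_n$, Goodman's theorem \cite{Goodman} gives (\ref{conv}) almost surely, and $V$ is the concentration ellipsoid of the common law. Subsequent work tested both assumptions:

- The ellipsoid remains the limit if the $X_n$ have a common law and their correlations tend to zero \cite{DP1}.

- Under the same condition on the correlations, it is enough that the laws of the $X_n$ converge weakly \cite{DP2}.

- If the laws are allowed to oscillate, an independent sequence can have as its limit any symmetric polytope \cite{DP2} and, by a recent theorem of Davydov \cite{Dav}, any symmetric convex compact set.
\vspace{5pt}

The last two constructions use degenerate vectors: each $X_n$ lies on a line, and each line is used a positive fraction of the time. We ask whether something of this kind is necessary. Can a polytope be obtained without degeneracy, by a suitable choice of the \emph{dependence} between the $X_n$? For instance, is this possible for standard Gaussian vectors in the plane if, in every direction, their correlations are at most $0.99$? The results of \cite{DP1,DP2} do not apply when the correlations do not vanish. Comparison inequalities then place $V$ between two discs, which does not exclude a polygon.

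Call $x\in V$ a \emph{corner} if two linearly independent continuous linear functionals attain their maxima over $V$ at $x$. A convex compact subset of $\bbr^d$ has no corners exactly when it has interior points and a $C^1$ boundary.

We show that, for sequences with bounded variances and arbitrary dependence, a corner always comes from degeneracy. Namely, some non-zero functional must take almost the same value, in mean square, on polynomially many of the vectors $X_1,\ldots,X_n$, for infinitely many $n$. In particular, the answer to the questions above is negative. On the other hand, the limit need not be an ellipsoid. Every symmetric convex body in $\bbr^d$ that has a ball as a Minkowski summand is the limit for some identically distributed sequence with correlations bounded away from $1$.

The main tool is an inequality of Sudakov type, which bounds from below the deficit $\E\max\xi_k+\E\max\eta_k-\E\max(\xi_k+\eta_k)$. The closest results known to us are those of Chatterjee \cite{Ch} and of Ding, Eldan and Zhai \cite{DEZ}, who produce many near-maximizers of one Gaussian process. Here we have to exclude a common near-maximizer of two processes.

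\section{The main result}

\begin{teo}\label{main}
Let $\{X_n\}$ be a centered, jointly Gaussian sequence in $\bbb$ with
\begin{equation}\label{bdd}
\sup_n\E\la X_n,x^\star\ra^2<\infty\qquad\mbox{for all } x^\star\in\bbb^\star .
\end{equation}
Suppose that (\ref{conv}) holds in probability, and that two linearly independent functionals $x_1^\star,x_2^\star$ attain their maxima over $V$ at the same point.

Then their linear span contains a functional $x^\star\neq0$ with the following property. For every $\e>0$ there is $p>0$ such that, for infinitely many $n$, some set $S\subset\{1,\ldots,n\}$ satisfies
\begin{equation}\label{cluster}
|S|\geq n^p,\qquad \E\la X_k-X_l,x^\star\ra^2\leq\e^2\quad\mbox{for all } k,l\in S .
\end{equation}
\end{teo}

A large set of integers contains $k,l$ for which $k$, $l$ and $|k-l|$ are all large. Hence we have:

\begin{cor}\label{smooth}
Let a centered, jointly Gaussian sequence satisfy (\ref{bdd}) and
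\begin{equation}\label{nondeg}
\liminf_{k,\,l,\,|k-l|\to\infty}\E\la X_k-X_l,x^\star\ra^2>0\qquad\mbox{for all } x^\star\neq0 .
\end{equation}
If (\ref{conv}) holds in probability, then $V$ has no corners. In particular, $V$ is not a polytope.
\end{cor}

For a common non-degenerate law, (\ref{nondeg}) says only that in each direction the upper limit of the correlations is less than $1$.

We will deduce Theorem \ref{main} from the following inequality.

\begin{teo}\label{ineq}
For every $\delta\in(0,1]$ there is $c(\delta)>0$ with the following property. Let $(\xi_k,\eta_k)_{k\leq n}$ be centered and jointly Gaussian, with $\E(\xi_k^2+\eta_k^2)\leq1$ and
\begin{equation}\label{sep}
\E\big(\theta_1(\xi_k-\xi_l)+\theta_2(\eta_k-\eta_l)\big)^2\geq\delta^2|\theta|^2,\qquad k\neq l,\ \ \theta\in\bbr^2 .
\end{equation}
Then
\begin{equation}\label{deficit}
\E\max_k\xi_k+\E\max_k\eta_k-\E\max_k(\xi_k+\eta_k)\;\geq\;c(\delta)\sqrt{\ln n}.
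\end{equation}
\end{teo}

Below, $g$ is a standard Gaussian vector in $\bbr^m$. The letters $c,C$, with or without indices, denote positive constants depending only on $\delta$. We use two classical facts (\cite{BLM}, Theorems 5.5 and 13.4).

- \emph{Concentration.} If $f$ is $\ell$-Lipschitz, then $\E e^{u(f(g)-\E f(g))}\leq e^{u^2\ell^2/2}$ for all real $u$. Consequently the variance of $f(g)$ is at most $\ell^2$, and a deviation by $u>0$ in a given direction has probability at most $e^{-u^2/(2\ell^2)}$. Moreover, the maximum of $n\geq2$ such centered variables has mean at most $\ell\sqrt{2\ln n}$, and the maximum of their squares has mean at most $C\ell^2\ln n$.

- \emph{Sudakov's minoration.} If $|h_k-h_l|\geq\delta$ for all $k\neq l$, then $\E\max_{k\leq n}\la h_k,g\ra\geq c\sqrt{\ln n}$.
\vspace{8pt}

{\bf Proof of Theorem \ref{main}.}
Put $\xi_k=\la X_k,x_1^\star\ra$ and $\eta_k=\la X_k,x_2^\star\ra$, and rescale the functionals so that $\E(\xi_k^2+\eta_k^2)\leq1$. For a finite set of indices $S$, let $\Delta(S)$ be the left side of (\ref{deficit}) with the maxima taken over $S$. Let $M_V$ be the support function of $V$. The maxima have bounded variances, so (\ref{conv}) implies the convergence of their normalized means. Thus
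\begin{equation}\label{corner}
\frac{\Delta(\{1,\ldots,n\})}{b(n)}\;\to\;M_V(x_1^\star)+M_V(x_2^\star)-M_V(x_1^\star+x_2^\star)=0 .
\end{equation}

Let $d_\theta(k,l)$ be the square root of the left side of (\ref{sep}). Note that $|d_\theta-d_{\theta'}|\leq2|\theta-\theta'|$. Suppose the conclusion is false. Then for each unit vector $\theta$ there is $\e(\theta)\in(0,1]$ such that the largest subset of $\{1,\ldots,n\}$ of $d_\theta$-diameter at most $\e(\theta)$ has $n^{o(1)}$ elements. Cover the unit circle by finitely many discs $|\theta-\theta^i|<\e(\theta^i)/8$, and put $\delta=\min_i\e(\theta^i)/4$.

Join two distinct indices $k,l\leq n$ if $d_\theta(k,l)<\delta$ for some unit vector $\theta$. In this case $d_{\theta^i}(k,l)\leq\e(\theta^i)/2$ for some $i$, so the resulting graph has maximal degree $n^{o(1)}$. A greedy colouring splits $\{1,\ldots,n\}$ into $n^{o(1)}$ classes, each satisfying (\ref{sep}).

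Sudakov's minoration for the largest class gives $\E\max_{k\leq n}(\xi_k+\eta_k)\geq c\,b(n)$ for large $n$. Concentration, applied to the maxima over the individual classes, shows that some class $S_n$ satisfies
$$
\E\max_{k\in S_n}(\xi_k+\eta_k)\;\geq\;\E\max_{k\leq n}(\xi_k+\eta_k)-o(b(n)).
$$
It follows that $\ln|S_n|\geq c\ln n$ for large $n$ and, by (\ref{corner}), that $\Delta(S_n)=o(b(n))$. This contradicts Theorem \ref{ineq}.
\halmos

{\bf Proof of Theorem \ref{ineq}.}
We may write $(\xi_k,\eta_k)=A_kg$, where $A_k$ is a $2\times m$ matrix with rows $a_k,a_k'$. The assumptions become $\|A_k\|\leq1$, for the Hilbert--Schmidt norm, and
$$
|(A_k-A_l)^\top\theta|\geq\delta|\theta|,\qquad k\neq l,\ \ \theta\in\bbr^2 .
$$
A family $T=\{A_1,\ldots,A_n\}$ with the latter property will be called \emph{separated}. For $z\in\bbr^m$ put
$$
R_k(z)=\max_l\la a_l-a_k,z\ra+\max_l\la a'_l-a'_k,z\ra,\qquad D_T(z)=\min_kR_k(z).
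$$
These functions are non-negative, positively homogeneous and $4$-Lipschitz. The left side of (\ref{deficit}) equals $\Delta(T):=\E D_T(g)$. Neither separation nor $\Delta(T)$ changes if the same matrix is added to all the $A_k$.

Call a number $\varrho\in[0,1]$ \emph{bad} if there is a sequence of separated families $T$, with $m$ allowed to vary, such that
\begin{equation}\label{bad}
\max_k\|A_k\|\leq\varrho,\qquad |T|\to\infty,\qquad\Delta(T)=o\big(\sqrt{\ln|T|}\big).
\end{equation}
We will show that the square of a bad number can always be decreased by a fixed amount.

We first need to describe the underlying Gaussian vector given the position of a maximum. The next lemma says that, over a suitable final interval of time, this conditioning acts almost as a shift. Its proof uses F\"ollmer's drift (see \cite{Leh}). The coupling obtained by freezing the drift is taken from Eldan, Lehec and Shenfeld (\cite{ELS}, proof of Theorem 6).

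\begin{lem}\label{shift}
Let $0<r<1$, $\nu=\lceil r^{-2}\rceil$ and $N=\ln n\geq r^{-\nu}$. Let $h_1,\ldots,h_n\in\bbr^m$ satisfy $|h_k|=\sqrt2$ and $|h_k-h_l|\geq\delta$ for $k\neq l$. Let $B$ be a standard Brownian motion in $\bbr^m$ with natural filtration $(\F_s)$. Denote by $J$ the index maximizing $\la h_k,B_1\ra$, and put $\G_s=\F_s\vee\sigma(J)$.

Then there is a non-random $\tau\in[r^\nu,1]$ such that, with
$$
t=1-\tau,\qquad Z=\frac{B_1-B_t}{\sqrt\tau},\qquad Y=\E(Z\,|\,\G_t),
$$
we have
\begin{equation}\label{coupling}
\E|Y|^2\leq C\tau N,\qquad\E|Z-Y-Z'|\leq Cr\sqrt{\tau N}
\end{equation}
for some standard Gaussian vector $Z'$ independent of $\G_t$.
\end{lem}

{\bf Proof.}
For $s<1$ put $U_s=(B_1-B_s)/(1-s)$ and $v_s=\E(U_s\,|\,\G_s)$. For $s\leq s'\leq1$ the Brownian bridge formula gives
$$
\E(B_{s'}-B_s\,|\,\F_s,B_1)=(s'-s)U_s .
$$
Since $J$ is a function of $B_1$, it follows that both $v_s$ and $\beta_s=B_s-\int_0^sv_u\,du$ are $(\G_s)$-martingales. The integral converges in $L^1$ up to $s=1$, because $\E|v_u|\leq\sqrt{m/(1-u)}$. By L\'evy's theorem, $\beta$ is a $(\G_s)$-Brownian motion.

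Let us bound $v_s$ independently of $m$. Let $Q_j$ be the convex cone of those $z$ for which $j$ maximizes $\la h_k,z\ra$. For fixed $s<1$ put $f_j(z)=\Pb\{z+\sqrt{1-s}\,g\in Q_j\}$. Differentiating the Gaussian density, we get
$$
v_s=\nabla f_J(B_s)/f_J(B_s).
$$
Since $\la h_j-h_k,h_j\ra=\frac12|h_j-h_k|^2\geq\frac\delta2|h_j-h_k|$, the cone $Q_j$ contains $h_j+\frac\delta2z$ for all $|z|\leq1$. The function $f_j$ is non-decreasing in each of these directions, and therefore
$$
\tfrac\delta2\,|v_s|\leq\la h_J,v_s\ra=\E\big(\la h_J,U_s\ra\,|\,\G_s\big).
$$
The vector $U_s-B_1$ is independent of $B_1$ and has covariance $\frac s{1-s}I$. Also, $\E\la h_J,B_1\ra^2\leq CN$. Hence
\begin{equation}\label{phi}
\varphi(u):=\E|v_{1-u}|^2\leq C\Big(N+\frac1u\Big),\qquad0<u\leq1 .
\end{equation}

The function $\varphi$ is non-increasing and $\varphi(r^\nu)\leq CN$. So one of the numbers $\tau=r^i$, $0\leq i<\nu$, satisfies $\varphi(r\tau)-\varphi(\tau)\leq Cr^2N$. Take this $\tau$ and put $Z'=(\beta_1-\beta_t)/\sqrt\tau$. We have $Y=\sqrt\tau\,v_t$, which gives the first inequality in (\ref{coupling}), and
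$$
\sqrt\tau\,(Z-Y-Z')=\int_t^1(v_s-v_t)\,ds,\qquad\E|v_s-v_t|^2=\varphi(1-s)-\varphi(\tau).
$$
Split the integral at $1-r\tau$. Using (\ref{phi}) and $r\tau N\geq1$, we obtain
$$
\sqrt\tau\;\E|Z-Y-Z'|\leq Cr\tau\sqrt N+C\int_0^{r\tau}\Big(\sqrt N+\frac1{\sqrt u}\Big)du\leq Cr\tau\sqrt N .
$$
This is the second inequality in (\ref{coupling}).
\halmos

\begin{lem}\label{descent}
Put $\alpha=\delta^2/16$ and $\gamma=\alpha^2/2$. If $\varrho$ is bad, then $\varrho\geq\gamma$ and $\sqrt{\varrho^2-\gamma^2}$ is bad.
\end{lem}

The idea is to perturb the underlying Gaussian vector so as to push the common near-maximizer out of the corner. Other points must then move with it. The direction of the push is chosen so that the perturbed vector does not reveal which point was pushed. This forces many points to move together, and they form a new family with a corner inside a smaller ball.
\vspace{5pt}

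{\bf Proof.}
Take a sequence of families as in (\ref{bad}), and write $n=|T|$, $N=\ln n$. Fix $r>0$, smaller than a constant depending only on $\delta$ that is specified in Step 3. All limits are taken along the sequence with $r$ fixed, and inequalities are asserted for large $n$. The constants $c,C$ do not depend on $r$.
\vspace{5pt}

\emph{Step 1: the common near-maximizer.}
Append a zero column to all the matrices, and let $e$ be the new basis vector. Apply Lemma \ref{shift} to
$$
h_k=a_k+a'_k+\sqrt{2-|a_k+a'_k|^2}\;e ,
$$
and put $L=\sqrt{\tau N}$. Since $r^\nu\leq\tau\leq1$, the quantities $L$ and $\sqrt N$ have the same order. By the definition of $J$ we have $R_J(B_1)\leq D_T(B_1)+\sqrt2\,|\la e,B_1\ra|$, so
\begin{equation}\label{regret}
\E R_J(B_1)=o(L).
\end{equation}

Let $x=(\E\max_k\la a_k,g\ra,\ \E\max_k\la a'_k,g\ra)\in\bbr^2$. Sudakov's minoration gives $|x|\geq2c_0\sqrt N$. Both maxima have variance at most $1$, so
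$$
\E|A_JB_1-x|\leq\E R_J(B_1)+2=o(L).
$$
Thus $|A_JB_1|\to\infty$ in probability, whereas $\E|A_kB_1|^2\leq1$ for each $k$. Consequently
\begin{equation}\label{noatom}
\max_k\Pb\{J=k\}\to0 .
\end{equation}
The vector $Z-\sqrt\tau B_1$ is independent of $B_1$ and has covariance $(1-\tau)I$. Hence $\E|A_JZ-\sqrt\tau x|=o(L)$, and conditioning on $\G_t$ gives $\E|A_JY-\sqrt\tau x|=o(L)$.

Choose a unit vector $\lambda\in\bbr^2$ orthogonal to $x$, and put $u_k=A_k^\top\lambda$, so that $|u_k|\leq1$. Since $|Y|\geq|A_JY|$ and $\la u_J,Y\ra=\la\lambda,A_JY\ra$, we get
\begin{equation}\label{Y}
\Pb\{|Y|\geq c_0L\}\to1,\qquad\E|\la u_J,Y\ra|=o(L).
\end{equation}

By separation, at most one index $k$ has $|u_k|<\delta/2$. In view of (\ref{noatom}),
$$
\la\lambda,\E A_Ju_J\ra=\E|u_J|^2\geq\delta^2/5 .
$$
So one of the two coordinates of $\E A_Ju_J$ has modulus at least $\delta^2/8=2\alpha$. Exchanging the roles of the two rows and changing the sign of $\lambda$ if necessary, we may assume that
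\begin{equation}\label{push}
\E\la a_J,u_J\ra\geq2\alpha .
\end{equation}

\emph{Step 2: the perturbation.}
For $s\geq0$ put
$$
G_s=\frac{B_t}{\sqrt\tau}+(1-r)Y+sLu_J+Z' .
$$
Since $B_1/\sqrt\tau=B_t/\sqrt\tau+Z$, (\ref{coupling}) gives $\E|G_s-B_1/\sqrt\tau|\leq C(r+s)L$. Together with (\ref{regret}), this yields
\begin{equation}\label{regretG}
\E R_J(G_s)\leq C_1(r+s)L .
\end{equation}

Consider $\psi(s)=\E\max_k\la a_k-a_J,G_s\ra$. This function is non-negative, and $\psi(0)\leq C_1rL$. The vector $G_s$ has a density and the $a_k$ are distinct, so the index $K_s$ maximizing $\la a_k,G_s\ra$ is almost surely unique. By dominated convergence,
$$
\psi'(s)=L\,\E\la a_{K_s}-a_J,u_J\ra .
$$
Put $s_0=C_1r/\alpha$. By the mean value theorem there is $s\in(0,s_0)$ with $\psi'(s)\geq-\alpha L$. Fix this $s$ and write $G=G_s$. By (\ref{push}), $\E\la a_{K_s},u_J\ra\geq\alpha$.

Define a random probability measure $\pi$ on $\{1,\ldots,n\}$ by
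$$
\pi_k=\Pb\{J=k\,|\,\F_t,G\},
$$
and let $\bar u=\sum_k\pi_ku_k=\E(u_J\,|\,\F_t,G)$. As $K_s$ is a function of $G$, we have $\alpha\leq\E\la a_{K_s},\bar u\ra\leq\E|\bar u|$. Therefore
$$
\E\sum_k\pi_k\la u_k,u_J\ra=\E|\bar u|^2\geq\alpha^2=2\gamma .
$$
Since $\la u_k,u_J\ra\leq1$, it follows that
\begin{equation}\label{overlap}
\E\pi\{k:\ \la u_k,u_J\ra\geq\gamma\}\geq\gamma .
\end{equation}

\emph{Step 3: the measure $\pi$ is spread out.}
We use the standard argument behind the strong converse for the Gaussian channel. Put
$$
p_k=\Pb\{J=k\,|\,\F_t\}>0,\qquad y_k=p_k^{-1}\,\E(Z\,{\bf 1}_{\{J=k\}}\,|\,\F_t),
$$
so that $Y=y_J$. The vector $Z$ is standard Gaussian and independent of $\F_t$. By Jensen's inequality,
$$
p_k\,e^{|y_k|^2}\leq\E\big(e^{\la y_k,Z\ra}{\bf 1}_{\{J=k\}}\,|\,\F_t\big)\leq e^{|y_k|^2/2},
$$
that is, $p_k\leq e^{-|y_k|^2/2}$.

The vectors $w_k=(1-r)y_k+sLu_k$ are $\F_t$-measurable, and $G-B_t/\sqrt\tau=w_J+Z'$. Given $\F_t$, the last vector has the density
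$$
F(z)=\sum_kp_k\exp\big\{\la w_k,z\ra-|w_k|^2/2\big\}
$$
with respect to the standard Gaussian measure. Bayes' formula and the bound on $p_J$ give
$$
\ln\pi_J\;\leq\;\tfrac12\big(|w_J|^2-|Y|^2\big)+\la w_J,Z'\ra-\ln F(w_J+Z').
$$
We estimate the three terms. Since $\E\big(1/F(w_J+Z')\big)=1$, the last term exceeds $L$ with probability at most $e^{-L}$. The middle term has second moment $\E|w_J|^2=O(L^2)$. For the first term we have
$$
|w_J|^2-|Y|^2\leq-r|Y|^2+2s_0L\,|\la u_J,Y\ra|+s_0^2L^2 .
$$
We require $r$ to be so small that $s_0^2=C_1^2r^2/\alpha^2\leq c_0^2r/2$. Then (\ref{Y}) implies that, with $c_1=c_0^2/5$,
\begin{equation}\label{spread}
\Pb\big\{\pi_J>e^{-c_1rL^2}\big\}\to0 .
\end{equation}

\emph{Step 4: the new family.}
Put $C_2=4C_1(1+C_1/\alpha)/\gamma$, and consider the random set
$$
\Gamma=\big\{k:\ \la u_k,u_J\ra\geq\gamma,\ \ R_k(G)\leq C_2rL,\ \ \pi_k\leq e^{-c_1rL^2}\big\}.
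$$
By the definition of $\pi$, (\ref{regretG}) and Markov's inequality,
$$
\E\pi\{k:\ R_k(G)>C_2rL\}=\Pb\{R_J(G)>C_2rL\}\leq\gamma/4 .
$$
In the same way, the expected $\pi$-measure of the indices violating the third condition is the probability in (\ref{spread}). With (\ref{overlap}) this gives $\E\pi(\Gamma)\geq\gamma/2$. Hence, with probability at least $\gamma/4$, we have $\pi(\Gamma)\geq\gamma/4$ and so
\begin{equation}\label{E1}
|\Gamma|\geq\tfrac\gamma4\,e^{c_1rL^2}.
\end{equation}

The vector $q=G-Z'$ is $\G_t$-measurable. For integers $0\leq i,j\leq N$, let $S_{ij}$ be the set of all $k$ such that
$$
\la u_k,u_J\ra\geq\gamma,\qquad\big\lfloor\max_l\la a_l-a_k,q\ra\big\rfloor=i,\qquad\big\lfloor\max_l\la a'_l-a'_k,q\ra\big\rfloor=j .
$$
We identify a set of indices with the corresponding subfamily of $T$. For $k\in\Gamma$ we have $R_k(q)\leq C_2rL+4\max_l|A_lZ'|$, and the right side has mean $O(\sqrt N)$. So, with probability tending to $1$,
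\begin{equation}\label{E2}
\Gamma\subset\bigcup_{i,j}S_{ij}.
\end{equation}
The sets $S_{ij}$ are $\G_t$-measurable, hence independent of $Z'$. By concentration, applied conditionally on $\G_t$, with probability at least $1-(N+1)^2e^{-r^2L^2/32}$ we have
\begin{equation}\label{E3}
\Delta(S_{ij})\leq D_{S_{ij}}(Z')+rL\qquad\mbox{for all non-empty } S_{ij}.
\end{equation}

For large $n$ there is therefore an outcome for which (\ref{E1}), (\ref{E2}) and (\ref{E3}) hold together. Fix it. One of the sets $S=S_{ij}$ satisfies
$$
|S\cap\Gamma|\geq\frac{|\Gamma|}{(N+1)^2}\geq e^{c_1rL^2/2}.
$$
Take $k\in S\cap\Gamma$. For every $l\in S$, both $|\la a_l-a_k,q\ra|$ and $|\la a'_l-a'_k,q\ra|$ are less than $1$. As $Z'=G-q$, we get
$$
D_S(Z')\leq\max_{l\in S}\la a_l-a_k,Z'\ra+\max_{l\in S}\la a'_l-a'_k,Z'\ra\leq R_k(G)+2\leq C_2rL+2 .
$$
By (\ref{E3}), $\Delta(S)\leq(C_2+2)rL$. Since $\ln|S|\geq c_1rL^2/2$, this gives
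\begin{equation}\label{small}
\Delta(S)\leq C_3\sqrt r\,\sqrt{\ln|S|}.
\end{equation}

Finally, the matrix $\lambda u_J^\top$ has norm at most $1$, and its Hilbert--Schmidt inner product with $A_l$ equals $\la u_l,u_J\ra$. Hence, for all $l\in S$,
$$
\|A_l-\gamma\lambda u_J^\top\|^2\leq\varrho^2-2\gamma^2+\gamma^2=\varrho^2-\gamma^2 .
$$
In particular, $\varrho\geq\gamma$. After a translation we have found, for every sufficiently small $r$, arbitrarily large separated families that lie in the ball of radius $\sqrt{\varrho^2-\gamma^2}$ and satisfy (\ref{small}). Neither $\gamma$ nor $C_3$ depends on $r$, so this radius is bad.
\halmos

We can now finish the proof of Theorem \ref{ineq}. Applying Lemma \ref{descent} more than $\gamma^{-2}$ times, we see that there are no bad numbers. In particular $1$ is not bad, which gives (\ref{deficit}) for all $n$ larger than some $n_0(\delta)$.

The case $n=1$ is trivial. For fixed $n\geq2$ the admissible covariance matrices form a compact set, on which the deficit is continuous. So it remains to exclude $\Delta(T)=0$. In that case, for almost every $z$, the unique index maximizing $\la a_k,z\ra$ also maximizes $\la a'_k,z\ra$. Take an edge $[a_k,a_l]$ of the polytope $\co\{a_1,\ldots,a_n\}$. The normal cones at $a_k$ and $a_l$ have a common facet, which spans the hyperplane orthogonal to $a_k-a_l$. By continuity, $\la a'_k,z\ra=\la a'_l,z\ra$ on this facet. Thus $a'_k-a'_l$ is a multiple of $a_k-a_l$, contrary to separation.
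\halmos

In the opposite direction, condition (\ref{nondeg}) leaves room for a set of limits that is dense among the symmetric convex bodies. We adapt the construction of \cite{Dav}, replacing segments by ellipsoids. Let $B_2^d$ be the Euclidean unit ball.

\begin{prop}\label{converse}
Let $V=V_0+\e B_2^d$, where $V_0=-V_0\subset\bbr^d$ is convex and compact and $\e\geq0$. Then there is a centered, jointly Gaussian sequence with a common law $N(0,\sigma^2I)$, $\sigma>0$, for which (\ref{conv}) holds almost surely. If $\e>0$, the sequence can be chosen to satisfy (\ref{nondeg}).
\end{prop}

{\bf Proof.}
Let $\{\theta_j\}$ be dense in the unit sphere, let $x_j$ maximize $\la\cdot,\theta_j\ra$ over $V_0$, and put $H_j=\e I+x_j\theta_j^\top$. Then
$$
H_jB_2^d\subset V,\qquad\la H_j\theta_j,\theta_j\ra=M_V(\theta_j).
$$
Split $\bbn$ into sets $P_j$ of positive density. Let $g_0,g_1,\ldots$ be independent standard Gaussian vectors in $\bbr^d$, and put $X'_k=H_jg_k$ for $k\in P_j$. Let $M_n$ be the support function of $\frac1{b(n)}\co\{X'_1,\ldots,X'_n\}$.

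We have $X'_k\in|g_k|V$, and $\max_{k\leq n}|g_k|/b(n)\to1$ almost surely. So, almost surely, the functions $M_n$ are uniformly Lipschitz and $\limsup_nM_n\leq M_V$. Goodman's theorem along $P_j$ gives $\liminf_nM_n(\theta_j)\geq M_V(\theta_j)$. Hence $M_n\to M_V$ uniformly on the sphere, almost surely.

Now take $\sigma>\max_{x\in V}|x|$, which bounds the operator norms of the $H_j$, and put
$$
X_k=X'_k+(\sigma^2I-H_jH_j^\top)^{1/2}g_0,\qquad k\in P_j .
$$
Each $X_k$ has the law $N(0,\sigma^2I)$. Since $|X_k-X'_k|\leq\sigma|g_0|$, the limit is still $V$. If $\e>0$, then $\det H_j=\e^{d-1}(\e+\la x_j,\theta_j\ra)\geq\e^d$, so all singular values of $H_j$ are at least $\e^d\sigma^{1-d}$. For $k\in P_j$ and $l\neq k$ we have $\E\la X_k-X_l,\theta\ra^2\geq|H_j^\top\theta|^2$, which gives (\ref{nondeg}).
\halmos

{\bf Remark 1.} For jointly Gaussian sequences in $\bbr^d$ with a common non-degenerate law there are thus three regimes. If the correlations tend to $0$, the limit is an ellipsoid \cite{DP1}. If they stay away from $1$, any limit has a $C^1$ boundary, and every symmetric body with a ball as a summand occurs. With no restriction, every symmetric convex compact set occurs. We do not know whether, in the second regime, the limit must have a ball as a summand.
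\vspace{5pt}

{\bf Remark 2.} The exponent $p$ in Theorem \ref{main} has no universal positive lower bound. Fix an integer $i\geq2$. Let $X_k\in\bbr^2$ be independent, with covariance ${\rm diag}(4i,0)$ if $k$ is an $i$-th power and covariance $I$ otherwise. By Goodman's theorem, the limit is the convex hull of the unit disc and the points $(\pm2,0)$, and these points are corners. But for $|x^\star|=1$ and $\e<1$, a set $S$ as in (\ref{cluster}) has at most $n^{1/i}$ elements.

{\bf Abstract}

Davydov showed that any symmetric convex compact set is the limit of the normalized convex hulls of a sequence of independent Gaussian vectors, each concentrated on a line. We ask whether dependence can replace this degeneracy as a source of corners, and show that it cannot. For a centered, jointly Gaussian sequence with bounded variances in a separable Banach space, a corner of the limit set forces some non-zero functional to be almost constant, in mean square, on polynomially many of the first $n$ vectors, for infinitely many $n$. In particular, for vectors in $\bbr^d$, $d\geq2$, with a common non-degenerate law and correlations bounded away from $1$, any limit set has a $C^1$ boundary. Conversely, every symmetric convex body with a ball as a summand is the limit for such a sequence. The proof rests on a lower bound of Sudakov type for the deficit in the triangle inequality for expected maxima of two Gaussian processes with bounded variances and uniformly non-degenerate joint increments.

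\end{document}
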